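# Optimal Convergence Rates with Inexact Bregman Proximal Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated methods for convex composite minimization are often run with a proximal subproblem that is solved only up to a tolerance in function value. Existing analyses give sufficient conditions on the tolerances for particular algorithms. This work gives a condition that is necessary and sufficient in the worst case over norms, Bregman kernels and dimensions. For smoothness $L$, initial divergence $D$ and $\epsilon\le LD$, Bregman proximal steps with tolerances $\xi_1,\dots,\xi_T$ can yield accuracy $\epsilon$, up to an absolute constant factor, exactly when

$$\sum_{k:\,\xi_k\le\epsilon}\min\Big\{\frac{\epsilon^2}{LD\,\xi_k},\sqrt{\frac{\epsilon}{LD}}\Big\}\ge 1 .$$

For a constant tolerance $\xi\le LD$, the optimal error is therefore $\Theta(LD/T^2+\sqrt{LD\xi/T}+\xi)$.

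The upper bound holds for every strongly convex kernel, smooth or not. The lower bound holds for all randomized methods that see the non-smooth term only through such steps. It is attained by an ill-conditioned smooth kernel in polynomial dimension. For $D\le1$ it is also attained, in exponential dimension, by the von Neumann entropy, and by the Shannon entropy when smoothness is measured on the affine hull of the feasible set. It does not cover the Euclidean kernel. If squared-norm steps centered at feasible points are also allowed, as in linear coupling, every accelerated method still accumulates error $\Omega(T\xi/\log T)$ on high-dimensional simplices.

## 1 INTRODUCTION

We study the composite problem

$$\min_{\mathbf x} f(\mathbf x)\stackrel{\rm def}{=}g(\mathbf x)+h(\mathbf x),\tag{1}$$

in which $g$ is convex and $L$-smooth in some norm, and $h$ is closed and convex. Let $\psi$ be a kernel that is strongly convex in this norm, with Bregman divergence $V_\psi$. Accelerated methods reach error $O(LD/T^2)$ in $T$ iterations, where $D\ge V_\psi(\mathbf x^\star,\mathbf x_0)$ [Nesterov, 2005, Tseng, 2008, Allen-Zhu and Orecchia, 2017]. Each iteration solves a subproblem

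$$\min_{\mathbf z}\ \langle\mathbf c,\mathbf z\rangle+h(\mathbf z)+\frac{V_\psi(\mathbf z,\mathbf v)}{\eta}.\tag{2}$$

For many regularizers (2) has no closed form. An inner solver is then stopped once it is within some tolerance $\xi_k$ of the optimal value.

For the Euclidean kernel, Schmidt et al. [2011] proved that accelerated proximal gradient keeps its rate if $\xi_k=O(k^{-4-\delta})$ for some $\delta>0$. Other criteria and momentum rules were analyzed by Villa et al. [2013], Aujol and Dossal [2015] and Barré et al. [2021], and in the Bregman setting by Yang and Toh [2021]. Machart et al. [2012] optimized the tolerances for fixed algorithms.

Zhou and Pan [2022] analyzed linear coupling in a general norm. They obtained error $O(LD/T^2+\rho T\xi)$ for a constant tolerance, and acceleration for $\xi_k=O(k^{-3-\delta})$, where $\rho$ is the smoothness constant of $\psi$. Their result leaves two questions.

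1) Is smoothness of the kernel needed? It fails for the entropy on the simplex, which is their motivating example.

2) Is the accumulation of errors a property of one algorithm or of the problem? For inexact *gradients*, Devolder et al. [2014] proved that acceleration forces accumulation. Their argument does not apply when the gradients are exact and the error lies in (2).

We answer both questions, and determine the best worst-case accuracy for an arbitrary sequence of tolerances. Define the *budget* of the sequence at accuracy $\epsilon$ as

$$B(\epsilon)\stackrel{\rm def}{=}\sum_{k:\,\xi_k\le\epsilon}\min\Big\{\frac{\epsilon^2}{LD\,\xi_k},\sqrt{\frac{\epsilon}{LD}}\Big\}.\tag{3}$$

Let $\epsilon\le LD$. If $B(\epsilon)\ge1$, a simple algorithm attains error $26\epsilon$ for every norm and kernel (Theorem 2). If $B(\epsilon)\le1$, there are geometries in which every method based on (2) has error $\Omega(\epsilon)$, even if it knows $g$ and chooses its steps and tolerances adaptively (Theorem 3). In particular, $k^{-3}$ is the exact worst-case threshold for acceleration. Theorem 4 also allows the squared-norm step of linear coupling, and shows that accumulation of order $T\xi$ remains optimal up to a logarithm.

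The lower bounds concern methods that have no subgradient oracle for $h$. The hard problems depend on the horizon and the tolerances. They use an entropy kernel in exponential dimension or a kernel with polynomially large $\rho$, so they say nothing about kernels with bounded $\rho$.

We know of no earlier lower bound that forces all algorithms to accumulate function-value errors in (2). The closest results are those of Garber [2026], for a different, "weak" proximal oracle, and of Paing and Jacot [2026], for gradients whose accuracy has a price.

## 2 NOTATION AND PRELIMINARIES

We work in a finite-dimensional real space with norm $\|\cdot\|$. We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$.

**Definition 1.** *A differentiable function $g$ is $L$-smooth on an affine subspace $\mathcal A$ if*

$$g(\mathbf y)\le g(\mathbf x)+\langle\nabla g(\mathbf x),\mathbf y-\mathbf x\rangle+\tfrac L2\|\mathbf y-\mathbf x\|^2,\quad\forall\,\mathbf x,\mathbf y\in\mathcal A.$$

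**Definition 2.** *A function $F$ is $\sigma$-strongly convex if, for all $\theta\in[0,1]$ and all $\mathbf x,\mathbf y$ in its domain,*

$$F(\theta\mathbf x+(1-\theta)\mathbf y)\le\theta F(\mathbf x)+(1-\theta)F(\mathbf y)-\tfrac\sigma2\theta(1-\theta)\|\mathbf x-\mathbf y\|^2.$$

**Definition 3.** *A kernel is a continuous, 1-strongly convex function $\psi$ on a closed convex set $\mathcal Q$ that is differentiable on the relative interior $\operatorname{ri}\mathcal Q$. For $\mathbf v\in\operatorname{ri}\mathcal Q$, let*

$$V_\psi(\mathbf z,\mathbf v)=\psi(\mathbf z)-\psi(\mathbf v)-\langle\nabla\psi(\mathbf v),\mathbf z-\mathbf v\rangle.$$

Thus $V_\psi(\mathbf z,\mathbf v)\ge\frac12\|\mathbf z-\mathbf v\|^2$. By the classical and quantum Pinsker inequalities, the following are kernels. Neither is smooth.

- The Shannon entropy $\sum_ix_i\log x_i$ on the simplex, with the $\ell_1$ norm.
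- The von Neumann entropy $\operatorname{tr}(\mathbf X\log\mathbf X)$ on positive semidefinite matrices of unit trace, with the trace norm.

Throughout, $h$ is closed and $\mu$-strongly convex with $\mu\ge0$, $\operatorname{dom}h\subseteq\mathcal Q$, and $\mathbf x_0\in\operatorname{dom}h\cap\operatorname{ri}\mathcal Q$. The function $g$ is convex and $L$-smooth on the affine hull $\mathcal A$ of $\operatorname{dom}h$. Problem (1) has a solution $\mathbf x^\star$ with $V_\psi(\mathbf x^\star,\mathbf x_0)\le D$. We put

$$\|\mathbf c\|_*=\max\{\langle\mathbf c,\mathbf u\rangle:\mathbf u\in\mathcal A-\mathcal A,\ \|\mathbf u\|\le1\}.$$

A point $\mathbf z$ is *$\xi$-suboptimal* for a function $Q$ if $Q(\mathbf z)\le\min Q+\xi$.

## 3 DUAL COUPLING WITH INEXACT PROXIMAL OPERATOR

Algorithm 1 differs from linear coupling in two ways. First, every subproblem is centered at $\mathbf x_0$, so $\nabla\psi$ is never evaluated at an inexact point. Second, it couples gradients. It mixes their running average with the newest one, at a rate that can be adapted to the tolerance.

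---

**Algorithm 1** Dual Coupling with Inexact Proximal Operators

1. Set $q=\mu/(2L)$, $A_1=2$ and $\bar{\mathbf g}_1=\nabla g(\mathbf x_0)$.
2. Find a $\xi_1$-suboptimal $\mathbf y_1$ for (2) with $(\mathbf c,\mathbf v,\eta)=(\bar{\mathbf g}_1,\mathbf x_0,1/L)$.
3. **For** $k=2,\dots,T$:
   - Choose $w_k>0$ with $w_k^2(1+qA_{k-1})\le A_{k-1}$.
   - Set $a_k=w_k(1+qA_{k-1})$, $A_k=A_{k-1}+a_k$, $\gamma_k=a_k/A_k$ and $\theta_k=1/(1+w_k)$.
   - Set $\mathbf c_k=(1-\theta_k)\bar{\mathbf g}_{k-1}+\theta_k\nabla g(\mathbf y_{k-1})$ and $\eta_k=A_{k-1}/(2L(1-\theta_k))$.
   - Find a $\xi_k$-suboptimal $\mathbf z_k$ for (2) with $(\mathbf c,\mathbf v,\eta)=(\mathbf c_k,\mathbf x_0,\eta_k)$.
   - Set $\mathbf y_k=(1-\gamma_k)\mathbf y_{k-1}+\gamma_k\mathbf z_k$ and $\bar{\mathbf g}_k=(1-\gamma_k)\bar{\mathbf g}_{k-1}+\gamma_k\nabla g(\mathbf y_k)$.
4. **Output** $\mathbf y_T$.

---

The design comes from applying the intermediate gradient method of Devolder et al. [2013] to the Fenchel dual of (1), in the spirit of Bach [2015] and Lan and Zhou [2018]. For the largest $w_k$ it resembles optimistic dual averaging [Cutkosky, 2019]. For $w_k=1$ it resembles a conditional gradient method.

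### 3.1 THE ORACLE MODEL

We use the two kinds of step in Zhou and Pan [2022], with free parameters.

- A **mirror call** specifies $\mathbf c$, $\mathbf v\in\operatorname{ri}\mathcal Q$, $\eta>0$ and $\xi>0$. It returns a $\xi$-suboptimal point $\mathbf z$ for (2).
- A **gradient call** does the same with $\frac12\|\mathbf z-\mathbf v\|^2$ in place of $V_\psi(\mathbf z,\mathbf v)$, for a center $\mathbf v\in\operatorname{dom}h$.

Either call also reports $h(\mathbf z)$ to within $\xi$. The oracle may give any valid answer, and its choice may depend on earlier calls, as that of a warm-started solver does.

**Definition 4.** *A $(T,\xi_{\min})$-method is a possibly randomized algorithm that knows $g$, $\psi$, $\mathbf x_0$ and $\operatorname{dom}h$, and learns about $h$ only through at most $T$ calls with tolerances at least $\xi_{\min}>0$. It chooses all call parameters adaptively and may output any point. The numbers $T$ and $\xi_{\min}$ do not depend on the dimension or the kernel.*

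Algorithm 1 uses one gradient of $g$ and one mirror call per iteration, and no function values.

## 4 CONVERGENCE ANALYSIS

Section 4.1 gives a bound for arbitrary weights. Sections 4.2 and 4.3 choose the weights for $\mu=0$ and $\mu>0$. The proofs are in Appendix A.

### 4.1 STABILITY OF SUBOPTIMAL SOLUTION

The first lemma says that a suboptimal point stays nearly optimal after a small linear perturbation. It requires no subgradient at that point, which is why smoothness of $\psi$ is unnecessary.

**Lemma 1.** *Let $Q$ be closed and $\sigma$-strongly convex with $\sigma>0$ and $\operatorname{dom}Q\subseteq\mathcal A$. Let $Q^+$ be $Q$ plus an affine function with slope $\mathbf c$. If $\mathbf z$ is $\xi$-suboptimal for $Q$, then*

$$\min Q^+\ge Q^+(\mathbf z)-2\xi-\|\mathbf c\|_*^2/\sigma.$$

Let $F_{\mathbf y}(\mathbf u)=g(\mathbf y)+\langle\nabla g(\mathbf y),\mathbf u-\mathbf y\rangle+h(\mathbf u)$, and define

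$$\Phi_1=F_{\mathbf x_0}+LV_\psi(\cdot,\mathbf x_0),\qquad\Phi_k=(1-\gamma_k)\Phi_{k-1}+\gamma_kF_{\mathbf y_k}.$$

Our Lyapunov function is $G_k=f(\mathbf y_k)-\min\Phi_k$.

**Lemma 2.** *We have $G_1\le\xi_1$ and, for $k\ge2$,*

$$A_kG_k\le A_{k-1}G_{k-1}+2a_k(1+w_k)\xi_k.$$

**Theorem 1.** *For every norm, kernel and admissible choice of weights, Algorithm 1 satisfies*

$$f(\mathbf y_T)-f(\mathbf x^\star)\le\frac2{A_T}\Big(LD+\xi_1+\sum_{k=2}^Ta_k(1+w_k)\xi_k\Big).\tag{4}$$

### 4.2 CONVERGENCE RATES OF CONVEX $h$

**Corollary 1.** *If $\mu=0$ and $w_k=k/3$, then*

$$f(\mathbf y_T)-f(\mathbf x^\star)\le\frac{12}{T(T+1)}\Big(LD+\sum_{k=1}^Tk^2\xi_k\Big).$$

**Remark 1.** *The corresponding bound of Zhou and Pan [2022, Theorem 1] has the additional term $\big(\sum_k\sqrt{2\rho(k+1)\xi_k}\big)^2$ in its numerator. Corollary 1 has no dependence on $\rho$ and covers both entropies. It uses longer steps, of order $k^2/L$ instead of $k/L$, which can make (2) more expensive. Theorem 3 shows that methods based on mirror calls cannot avoid such steps in general.*

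Corollary 1 is optimal only when the tolerances are small. The next result handles all sequences, in any order.

**Theorem 2.** *Let $0<\epsilon\le LD$ and $B(\epsilon)\ge1$. Discard the calls with $\xi_k>\epsilon$, renumber the others, and run Algorithm 1 with $\mu=0$ and $w_k=\min\{\epsilon/\xi_k,\sqrt{A_{k-1}}\}$. Then the output has error at most $26\epsilon$.*

### 4.3 CONVERGENCE RATES OF STRONGLY CONVEX $h$

**Corollary 2.** *Let $0<\mu\le L$ and $\xi_k\le\xi\le\epsilon$. With $w_k=\min\{\epsilon/\xi,\sqrt{A_{k-1}/(1+qA_{k-1})}\}$, Algorithm 1 reaches error $5\epsilon$ after*

$$O\Big(\Big(\sqrt{\frac L\mu}+\frac L\mu\cdot\frac\xi\epsilon\Big)\log\Big(2+\frac{\mu D}\epsilon\Big)\Big)\tag{5}$$

*iterations.*

**Remark 2.** *Taking $\epsilon=\sqrt{L/\mu}\,\xi$ gives the accelerated linear rate and the error floor of Zhou and Pan [2022, Corollary 3], without $\rho$ and in any norm. Taking $\epsilon=\xi$ lowers the floor to $O(\xi)$. Here the strong convexity is in $h$, as with entropic regularization, whereas they place it in $g$.*

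## 5 LOWER BOUNDS

Section 5.1 describes the family of problems behind all our lower bounds. Section 5.2 treats mirror calls, and Section 5.3 adds gradient calls. The proofs are in Appendix B.

### 5.1 A FAMILY OF HARD PROBLEMS

Fix $T$ and $\xi_{\min}$. Given an integer $n$ and $r>0$, choose

$$\beta=\frac{\min\{\xi_{\min},r\}}{16\,rnT},\qquad0<\alpha<\beta,\qquad m=\Big\lceil\frac{12nT}\alpha\Big\rceil.\tag{6}$$

Then

$$2rn\beta\le\min\{\xi_{\min},r\}/8,\qquad nm\le\beta^{-2}\alpha^{-1}.\tag{7}$$

Let $\Delta$ be the simplex of nonnegative $n\times m$ arrays $\mathbf t$ with total mass one, and let $\mathbf p=\mathbf p(\mathbf t)$ be the vector of row sums. Independently for each row $j$, draw a column $s_j$ uniformly from $[m]$ and an independent reward $r_j$ uniformly from $[r,2r]$. Write $\mathbf t[j]=t_{j,s_j}$. For $J\subseteq[n]$, define

$$h_J(\mathbf t)=-\sum_{j\in J}r_j\,\mathbf t[j]\quad\text{on }\Delta,\qquad h=h_{[n]}.$$

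In the variable $\mathbf t$, the smooth term and the kernel will satisfy

$$\frac{nr}2\|\mathbf t\|_2^2\le g(\mathbf t)\le\frac{nr}2\|\mathbf p\|_2^2,\tag{8}$$

$$\Psi(\mathbf t)=\Theta(\mathbf t)+\sum_{j,s}\varphi(t_{js}),\qquad0\le\frac{\partial\Theta}{\partial t_{js}}\le\omega p_j.\tag{9}$$

Here $\Theta$ is convex and continuously differentiable. The function $\varphi$ is either convex and continuously differentiable, or a positive multiple of $u\log u$. Put

$$P=\varphi'(\beta)-\varphi'(\alpha),\qquad S=\varphi'(1)-\varphi'(\beta).$$

By (8), a good solution spreads its mass over many rewarded coordinates. We will take $P\gg S$. The kernel then charges a high, almost linear price for mass on any coordinate that the method has not singled out in advance. A short step cannot afford this price. A long step can, but it gains little from spreading the mass, so the oracle can answer it with only a few new coordinates. The next lemma makes both statements precise.

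**Lemma 3.** *Let $\lambda>0$, let $Q_J=\langle\mathbf c,\cdot\rangle+h_J+\lambda\Psi$, and let $\bar{\mathbf t}$ minimize $Q_J$ on $\Delta$. Suppose that $J\ne[n]$ and $\bar{\mathbf t}[j]\le\alpha$ for all $j\notin J$. Put $v_j=r_j-\mathbf c[j]$. Then $\bar{\mathbf t}$ is $(2rn\beta+e_+)$-suboptimal for $Q_{[n]}$ with either of the choices*

*(i) $e=2r-\lambda P$;*

*(ii) $e=\max_{j\notin J}v_j-\min_{i\in K}v_i+\lambda(\omega/|K|+S)$, for any nonempty $K\subseteq J$.*

The use of a squared norm to penalize sparse points comes from lower bounds for conditional gradient methods [Clarkson, 2010, Jaggi, 2013]. The random rewards limit near-ties, as in the isolation lemma of Mulmuley et al. [1987].

### 5.2 LOWER BOUNDS FOR MIRROR CALLS

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $L,D,\xi_{\min}>0$, $T\ge1$ and $0<\epsilon\le LD$. Consider any one of these settings.*

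*(a) The Shannon entropy, with $D\le1$ and $g$ being $L$-smooth on the affine hull of $\operatorname{dom}h$.*

*(b) The von Neumann entropy, with $D\le1$ and $g$ being $L$-smooth on the whole space.*

*(c) The $\ell_2$ norm and a suitable separable $\rho$-smooth kernel, with $g$ being $L$-smooth on the whole space.*

*There exist a dimension $d$, a convex quadratic $g$, a polytope $\mathcal C$ and a point $\mathbf x_0\in\mathcal C$ with $V_\psi(\cdot,\mathbf x_0)\le D$ on $\mathcal C$, for which the following holds. Take any $(T,\xi_{\min})$-method that uses only mirror calls and satisfies $B(\epsilon)\le1$ on every run. Then, for some $h$ that is linear on its domain $\mathcal C$ and some valid oracle, the method has error at least $c_0\epsilon$ with probability at least $1/2$.*

*This remains true if the sum in (3) includes only the calls with $\eta\ge D/\epsilon$. In (c), $d$ and $\rho$ are polynomially bounded in $T$, $LD/\epsilon$ and $1+\epsilon/\xi_{\min}$. In (a) and (b), $\log d$ is polynomially bounded in these quantities.*

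Together, Theorems 2 and 3 determine the optimal error.

**Corollary 3.** *Fix positive tolerances $\xi_1,\dots,\xi_T$, let $\epsilon^\star=\min\{\epsilon:B(\epsilon)\ge1\}$, and suppose $\epsilon^\star\le LD$. Let $\mathcal E$ be the best expected error that mirror calls with these tolerances can guarantee over all norms, kernels, dimensions and problems with parameters $L,D$. Then*

$$c_0\epsilon^\star/2\le\mathcal E\le26\,\epsilon^\star.$$

*The same bounds hold within settings (a) and (b). In particular,*

$$\xi_k=\xi\le LD\quad\Longrightarrow\quad\mathcal E=\Theta\Big(\frac{LD}{T^2}+\sqrt{\frac{LD\,\xi}T}+\xi\Big),\tag{10}$$

*and, for fixed $\nu>0$,*

$$\xi_k=LD\,k^{-\nu}\quad\Longrightarrow\quad\mathcal E=\Theta\big(LD\,T^{-\min\{2,\,(1+\nu)/2,\,\nu\}}\big).\tag{11}$$

**Remark 3.** *For $1<\nu<3$, the bound of Zhou and Pan [2022] has order $T^{1-\nu}$, and for $\nu\le1$ it does not tend to zero. By (11), every $\nu>0$ gives convergence, and acceleration is possible in the worst case if and only if $\nu\ge3$. For a constant tolerance and $L=D=1$, their bound never falls below order $\xi^{2/3}$, whereas (10) decreases to order $\xi$.*

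The budget is additive over calls, so it also identifies the cheapest way to use an inner solver.

**Corollary 4.** *Let $L=D=1$, and let a mirror call cost $\eta^b\xi^{-a}$ with fixed $a>0$ and $b\ge0$. Among methods that use mirror calls, the least worst-case cost of guaranteeing expected error $\epsilon$ in every geometry is*

$$\Theta\big(\epsilon^{-b-\min\{(1+3a)/2,\ 1+a\}}\big)\quad\text{as }\epsilon\to0.$$

*It is attained with a constant tolerance, of order $\epsilon^{3/2}$ if $a\le1$ and of order $\epsilon$ if $a\ge1$.*

**Corollary 5.** *Let $L/\mu\ge2/c_0$ and $\epsilon=\mu D$. In each setting of Theorem 3, suppose that a $(T,\xi)$-method using mirror calls has error below $\epsilon$ with probability above $1/2$ on every problem with $\mu$-strongly convex $h$. Then*

$$T=\Omega\big(\sqrt{L/\mu}+L\xi/(\mu\epsilon)\big).$$

Thus the factor in front of the logarithm in (5) cannot be improved.

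### 5.3 LOWER BOUNDS FOR MIRROR AND GRADIENT CALLS

**Theorem 4.** *Let $L>0$, $T\ge1$, $0<M\le1$ and $0<\xi\le LM^2/(16T)$. For every $(T,\xi)$-method, using calls of both kinds, there is a problem on a simplex with the Shannon entropy and a valid oracle such that*

$$V_\psi(\mathbf x^\star,\mathbf x_0)\le\frac{LM^3}{2T\xi}\log\frac{16LM^2T}\xi$$

*and the error is at least $LM^2/(64T)$ with probability at least $1/2$. The function $g$ is a quadratic that is $L$-smooth in $\ell_1$ on the whole space. For $M=1$, $h$ is linear on the whole simplex and $\mathbf x_0$ is uniform.*

**Corollary 6.** *Fix $C\ge1$. Suppose that for every $\xi>0$ some $(T,\xi)$-method, using calls of both kinds, guarantees expected error at most*

$$\frac{CL\,V_\psi(\mathbf x^\star,\mathbf x_0)}{T^2}+\Lambda_T\,\xi$$

*for the Shannon entropy in all dimensions and for all globally $L$-smooth $g$. Then $\Lambda_T=\Omega(T/\log T)$. If the guarantee is required only when $V_\psi(\mathbf x^\star,\mathbf x_0)\le1$, then $\Lambda_T=\Omega(\sqrt T/\log T)$.*

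**Remark 4.** *Corollary 1 attains $\Lambda_T=O(T)$, so the first bound is tight up to a logarithm. Accumulation can be avoided if the inner solver instead certifies a small Wolfe gap, as in conditional gradient sliding [Lan and Zhou, 2016]. Corollary 6 shows that, for the entropy, no outer algorithm can achieve this from function-value accuracy alone.*

## 6 CONCLUSION

In the worst case over Bregman geometries, the accuracy attainable from inexact mirror steps is determined by the single sum (3). One algorithm attains it for every strongly convex kernel, and no method based on these steps improves on it by more than a constant factor. With the gradient step of linear coupling added, linear accumulation remains necessary up to a logarithm. In that larger model we have not determined the answer for arbitrary tolerance sequences, and for entropy problems with bounded divergence our bounds leave a gap between $\sqrt T/\log T$ and $T$.

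## A PROOFS FOR SECTION 4

### A.1 PROOF OF LEMMA 1

For $\mathbf u\in\operatorname{dom}Q$,

$$Q(\mathbf z)-\xi\le Q\big(\tfrac{\mathbf u+\mathbf z}2\big)\le\tfrac12Q(\mathbf u)+\tfrac12Q(\mathbf z)-\tfrac\sigma8\|\mathbf u-\mathbf z\|^2.$$

Hence

$$Q^+(\mathbf u)\ge Q^+(\mathbf z)-2\xi+\tfrac\sigma4\|\mathbf u-\mathbf z\|^2-\|\mathbf c\|_*\|\mathbf u-\mathbf z\|.$$

The last two terms sum to at least $-\|\mathbf c\|_*^2/\sigma$. ∎

### A.2 PROOFS OF LEMMA 2 AND THEOREM 1

We have $1-\gamma_k=A_{k-1}/A_k$ and $F_{\mathbf y}\le f$. Induction therefore gives

$$\Phi_k=\text{const}+\langle\bar{\mathbf g}_k,\cdot\rangle+h+\frac{2L}{A_k}V_\psi(\cdot,\mathbf x_0)\le f+\frac{2L}{A_k}V_\psi(\cdot,\mathbf x_0).\tag{12}$$

Smoothness gives $f\le\Phi_1$, so $G_1\le\Phi_1(\mathbf y_1)-\min\Phi_1\le\xi_1$.

Let $k\ge2$. Write $\gamma=\gamma_k$, $\theta=\theta_k$ and $\boldsymbol\delta=\nabla g(\mathbf y_k)-\nabla g(\mathbf y_{k-1})$, and set

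$$Q=(1-\theta)\Phi_{k-1}+\theta F_{\mathbf y_{k-1}},\qquad Q^+=(1-\theta)\Phi_{k-1}+\theta F_{\mathbf y_k}.$$

Up to a constant, $Q$ is the objective of the $k$-th call. It is $\sigma$-strongly convex with $\sigma=(1-\theta)2L(1+qA_{k-1})/A_{k-1}$. The difference $Q^+-Q$ is affine with slope $\theta\boldsymbol\delta$. By Lemma 1,

$$\min Q^+\ge(1-\theta)\min\Phi_{k-1}+\theta F_{\mathbf y_k}(\mathbf z_k)-2\xi_k-\theta^2\|\boldsymbol\delta\|_*^2/\sigma.$$

The condition on $w_k$ says $a_k/A_{k-1}\le1/w_k$, which is equivalent to $\gamma\le\theta$. Moreover,

$$\Phi_k=\Big(1-\frac\gamma\theta\Big)\Phi_{k-1}+\frac\gamma\theta Q^+,\qquad\frac{\gamma\theta}\sigma=\frac{a_k}{A_k}\cdot\frac{A_{k-1}}{2Lw_k(1+qA_{k-1})}=\frac{1-\gamma}{2L}.$$

Consequently,

$$\min\Phi_k\ge(1-\gamma)\min\Phi_{k-1}+\gamma F_{\mathbf y_k}(\mathbf z_k)-\frac{2\gamma}\theta\xi_k-\frac{1-\gamma}{2L}\|\boldsymbol\delta\|_*^2.\tag{13}$$

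The function $g$ minus its tangent at $\mathbf y_k$ is nonnegative and $L$-smooth on $\mathcal A$. Minimizing its quadratic upper bound at $\mathbf y_{k-1}$ over $\mathcal A$ yields

$$F_{\mathbf y_k}(\mathbf y_{k-1})\le f(\mathbf y_{k-1})-\|\boldsymbol\delta\|_*^2/(2L).$$

Since $F_{\mathbf y_k}$ is convex and equals $f$ at $\mathbf y_k$,

$$f(\mathbf y_k)\le(1-\gamma)f(\mathbf y_{k-1})+\gamma F_{\mathbf y_k}(\mathbf z_k)-\frac{1-\gamma}{2L}\|\boldsymbol\delta\|_*^2.\tag{14}$$

Subtract (13) from (14) and multiply by $A_k$ to obtain Lemma 2.

By (12), $f(\mathbf y_T)-f(\mathbf x^\star)\le G_T+2LD/A_T$. Summing the inequalities of Lemma 2 now gives (4). ∎

### A.3 PROOFS OF COROLLARY 1, THEOREM 2 AND COROLLARY 2

**Corollary 1.** Here $A_k=5/3+k(k+1)/6$, so $A_{k-1}\ge k^2/9$ and the weights are admissible. Apply (4) with $a_k(1+w_k)\le k^2$. ∎

**Theorem 2.** The weights satisfy $(1+w_k)\xi_k\le2\epsilon$, so (4) gives

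$$f(\mathbf y_T)-f(\mathbf x^\star)\le2LD/A_T+4\epsilon.\tag{15}$$

Let $\kappa=LD/\epsilon$. The hypothesis reads $\sum_k\min\{\epsilon/\xi_k,\sqrt\kappa\}\ge\kappa$.

Let $N$ count the steps $k\ge2$ with $w_k=\sqrt{A_{k-1}}$. Each of them increases $\sqrt{A}$ by at least $1/3$, so $N+1\le3\sqrt{A_T}$. At the other steps $k\ge2$ we have $\epsilon/\xi_k=a_k$. Hence

$$\kappa\le(N+1)\sqrt\kappa+A_T\le3\sqrt{\kappa A_T}+A_T.$$

This forces $A_T\ge\kappa/11$, and (15) is at most $26\epsilon$. ∎

**Corollary 2.** Inequality (15) holds again, so it suffices to reach $A_T\ge2LD/\epsilon$.

While $qA_{k-1}\le1$, a step either increases $A$ by at least $\epsilon/\xi$ or increases $\sqrt A$ by at least $1/4$. This phase lasts $O(\xi/(q\epsilon)+q^{-1/2})$ steps.

Afterwards $A\ge2L/\mu$, and each step multiplies $A$ by at least $1+q\min\{\epsilon/\xi,(2q)^{-1/2}\}$. A further factor $\mu D/\epsilon$ is enough, which gives (5). ∎

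## B PROOFS FOR SECTION 5

### B.1 PROOF OF LEMMA 3

If $\varphi$ is a multiple of $u\log u$, then $\bar{\mathbf t}$ has positive entries. So in all cases the formula defining $Q_J$ has partial derivatives $\nabla_{js}$ at $\bar{\mathbf t}$. Let $\nabla_{\min}$ be the smallest of them. By optimality, $\nabla_{js}=\nabla_{\min}$ whenever $\bar t_{js}>0$. Convexity of $\Theta$ then gives, for $\mathbf t\in\Delta$,

$$Q_J(\mathbf t)-Q_J(\bar{\mathbf t})\ge\sum_{j,s}\Big[(\nabla_{js}-\nabla_{\min})t_{js}+\lambda\int_{\bar t_{js}}^{t_{js}}\big(\varphi'(u)-\varphi'(\bar t_{js})\big)\,du\Big].$$

Every bracket is nonnegative. For $j\notin J$, the bracket at $(j,s_j)$ is at least $\pi_j(\mathbf t[j]-\beta)_+$, where

$$\pi_j=\nabla_{j,s_j}-\nabla_{\min}+\lambda\big(\varphi'(\beta)-\varphi'(\bar{\mathbf t}[j])\big).$$

Also $r_j\mathbf t[j]\le2r\beta+r_j(\mathbf t[j]-\beta)_+$. Since $\mathbf t$ has mass one,

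$$Q_{[n]}(\mathbf t)=Q_J(\mathbf t)-\sum_{j\notin J}r_j\mathbf t[j]\ge Q_J(\bar{\mathbf t})-2rn\beta-\max_{j\notin J}(r_j-\pi_j)_+.$$

As $Q_J(\bar{\mathbf t})\ge Q_{[n]}(\bar{\mathbf t})$, it remains to show that $r_j-\pi_j\le e$.

For (i), $\bar{\mathbf t}[j]\le\alpha$ gives $\pi_j\ge\lambda P$.

For (ii), some $i\in K$ has $p_i(\bar{\mathbf t})\le1/|K|$. By (9),

$$\nabla_{\min}\le\nabla_{i,s_i}\le-v_i+\lambda\omega/|K|+\lambda\varphi'(1),\qquad\nabla_{j,s_j}-\lambda\varphi'(\bar{\mathbf t}[j])\ge\mathbf c[j].$$

Therefore $r_j-\pi_j\le v_j-v_i+\lambda(\omega/|K|+S)$. ∎

### B.2 THE SIMULATED ORACLE

In each problem below, $\operatorname{dom}h$ is the image of $\Delta$ under a fixed injective affine map $\mathbf t\mapsto\mathbf x(\mathbf t)$, and $\psi(\mathbf x(\mathbf t))=\Psi(\mathbf t)+\text{const}$. The starting point is the image of the uniform array $\mathbf t_0$.

We identify points with their arrays. After the center is absorbed into $\mathbf c$, a mirror call asks to minimize $Q_{[n]}$ with $\lambda=1/\eta$. We may assume that the output lies in $\Delta$, since otherwise its error is infinite.

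The simulated oracle maintains a set $J$ of *revealed* rows, initially empty. The other rows are *hidden*. From the parameters of a call it determines an integer $\ell\ge0$, and whether the call is *fine*. It then proceeds as follows.

1. It reveals the set $K$ of the $\ell$ hidden rows with largest $v_j=r_j-\mathbf c[j]$, or all hidden rows if fewer remain. Ties are broken by index.
2. If the call is fine and $K\ne\emptyset$, it also reveals every hidden row with $v_j\ge\min_{i\in K}v_i-4r/\sqrt n$.
3. It solves the subproblem exactly with $h_J$ in place of $h$. It returns the minimizer $\bar{\mathbf t}$ of least Euclidean norm and the value $h_J(\bar{\mathbf t})$.

These answers need not be valid. We therefore stop the method, with output $\mathbf t_0$, if it is about to violate any restriction imposed on it. This changes nothing on runs with valid answers.

Call a run *good* if, for every $j$, the following points have mass at most $\alpha$ at $(j,s_j)$:

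- every answer, and every center of a gradient call, for which row $j$ is still hidden after that call;
- the output, if row $j$ is hidden at the end.

**Lemma 4.** *The following hold.*

*(i) A run is good with probability at least $3/4$.*

*(ii) If there are always at most $N$ fine calls, each row is revealed in step 2 with probability at most $4N/\sqrt n$.*

*(iii) On a good run all reported values are valid. If in addition $|J|\le n/16$ at the end, the error is at least $r/4$.*

*Proof.* Fix $j$. Consider an auxiliary run with the same randomness, in which the oracle ignores row $j$ entirely. This run is independent of $(s_j,r_j)$.

Suppose the two runs agree before some call, and the actual run does not put $j$ in $K$. Then both runs select the same $K$, and the same rows other than $j$ in step 2. By induction, they agree for as long as $j$ stays hidden.

(i) The auxiliary run has at most $3T$ answers, gradient-call centers and outputs. Each has at most $1/\alpha$ entries above $\alpha$. The probability that $(j,s_j)$ is among these entries is at most $3T/(\alpha m)\le1/(4n)$. Sum over $j$.

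(ii) If $j$ is revealed in step 2, then at some fine call of the auxiliary run,

$$r_j-\mathbf c[j]\in\Big[\min_{i\in K}v_i-\frac{4r}{\sqrt n},\ \min_{i\in K}v_i\Big].$$

Condition on all the randomness except $r_j$. This event confines $r_j$ to at most $N$ fixed intervals of length $4r/\sqrt n$, and $r_j$ has density $1/r$.

(iii) A reported value is off by at most $2rn\alpha\le\xi_{\min}$. By (7) and (8), the output $\hat{\mathbf t}$ satisfies

$$f(\hat{\mathbf t})\ge\sum_{j\in J}\Big(\frac{nr}2\hat{\mathbf t}[j]^2-2r\,\hat{\mathbf t}[j]\Big)-2rn\alpha\ge-\frac{2r|J|}n-\frac r8\ge-\frac r4.$$

The array with mass $1/n$ at each $(j,s_j)$ has objective at most $r/2-r=-r/2$. ∎

The true oracle copies the simulated one until the first invalid answer, and answers exactly from that call on. It is therefore enough to show that, with probability at least $1/2$, all simulated answers are valid and the error is at least $r/4$. Averaging over $(s_j,r_j)_{j\le n}$ then gives one fixed $h$ with this property.

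### B.3 PROOF OF THEOREM 3

Set

$$n=\lceil400^2LD/\epsilon\rceil,\qquad r=\frac{LD}{96n},\qquad\omega=\frac D4.$$

Then $\epsilon/(192\cdot400^2)\le r\le\epsilon/(96\cdot400^2)$. We first realize (8) and (9) in each setting, with

$$P=\omega,\qquad S\le\omega/\sqrt n.\tag{16}$$

In each case, all partial derivatives of $\Psi$ at $\mathbf t_0$ are equal by symmetry. Hence $V_\psi(\mathbf x(\mathbf t),\mathbf x_0)=\Psi(\mathbf t)-\Psi(\mathbf t_0)$.

**Setting (c).** Let $\alpha=\beta/2$ and $\varphi(0)=0$. Let $\varphi'$ be $0$ below $\alpha$, equal to $\omega$ above $\beta$, and affine in between. Put

$$\mathbf x(\mathbf t)=\sqrt\omega\,\mathbf t,\qquad\psi(\mathbf x)=\tfrac12\|\mathbf x\|_2^2+\sum_{j,s}\varphi(x_{js}/\sqrt\omega),\qquad g(\mathbf x)=\frac{nr}{2\omega}\|\mathbf x\|_2^2.$$

Then (8), (9) and (16) hold with $\Theta=\frac\omega2\|\mathbf t\|_2^2$ and $S=0$. The kernel is 1-strongly convex and $(1+2/\beta)$-smooth, and $g$ is $(L/24)$-smooth. The divergence is at most $3\omega/2\le D$. The dimension is $nm\le2\beta^{-3}$.

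**Settings (a) and (b).** We view the simplex as the set of diagonal matrices in the domain of the von Neumann entropy. Let

$$\mathsf Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\mathsf X=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Define symmetric matrices of order $2^n$ by

$$\Gamma_j=\mathbf I^{\otimes(j-1)}\otimes\mathsf Z\otimes\mathbf I^{\otimes(n-j)}\ \text{ in (a)},\qquad\Gamma_j=\mathsf Z^{\otimes(j-1)}\otimes\mathsf X\otimes\mathbf I^{\otimes(n-j)}\ \text{ in (b)}.$$

In both cases $\operatorname{tr}\Gamma_j=0$ and $\operatorname{tr}\Gamma_i\Gamma_j=2^n\delta_{ij}$. The matrices in (b) are the anticommuting Jordan–Wigner matrices, so $(\sum_ju_j\Gamma_j)^2=\|\mathbf u\|_2^2\,\mathbf I$.

Let

$$\zeta=\sqrt{\omega/2}\le\tfrac12,\qquad\tau=\frac\omega{\sqrt n\log(1/\beta)}\le\tfrac12,\qquad\alpha=\beta^{1+\sqrt n}.$$

Define the positive semidefinite matrix of unit trace and order $d=nm+2^n$,

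$$\mathbf x(\mathbf t)=\tau\operatorname{diag}(\mathbf t)\ \oplus\ (1-\tau)2^{-n}\Big(\mathbf I+\zeta\sum_jp_j\Gamma_j\Big).$$

*The kernel.* Up to a constant, $\psi(\mathbf x(\mathbf t))$ has the form (9), with

$$\varphi(u)=\tau u\log u,\qquad\Theta(\mathbf t)=(1-\tau)\,\mathbb E\big[(1+\zeta Y)\log(1+\zeta Y)\big].$$

Here $Y$ is a uniformly chosen eigenvalue of $\sum_jp_j\Gamma_j$, and $\Theta$ inherits convexity from the entropy. In (a), $Y=\sum_jp_j\varepsilon_j$ with independent signs $\varepsilon_j$. In (b), $Y=\pm\|\mathbf p\|_2$ with equal probabilities. The derivative $\partial\Theta/\partial t_{js}$ is, respectively,

$$\frac{(1-\tau)\zeta}2\,\mathbb E\log\frac{1+\zeta Y_j+\zeta p_j}{1+\zeta Y_j-\zeta p_j}\qquad\text{or}\qquad\frac{(1-\tau)\zeta p_j}{2\|\mathbf p\|_2}\log\frac{1+\zeta\|\mathbf p\|_2}{1-\zeta\|\mathbf p\|_2},$$

where $Y_j=\sum_{i\ne j}p_i\varepsilon_i$. The logarithm is increasing and 2-Lipschitz on $[1/2,\infty)$, so both expressions lie in $[0,2\zeta^2p_j]=[0,\omega p_j]$. This proves (9). The choices of $\tau$ and $\alpha$ give (16).

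*The divergence.* From $u\le(1+u)\log(1+u)\le u+u^2$ and $\mathbb EY=0$ we get $0\le\Theta\le\zeta^2$. By (7),

$$\Psi(\mathbf t)-\Psi(\mathbf t_0)\le\zeta^2+\tau\log(nm)\le\frac\omega2+\omega\,\frac{3+\sqrt n}{\sqrt n}\le D.$$

*The smooth term.* Let $u_j(\mathbf X)=\langle\mathbf 0\oplus\Gamma_j,\mathbf X\rangle$ and

$$g(\mathbf X)=\frac{nr}{2(1-\tau)^2\zeta^2}\|\mathbf u(\mathbf X)\|_2^2.$$

Then $g(\mathbf x(\mathbf t))=\frac{nr}2\|\mathbf p\|_2^2$, which gives (8).

In (b), every symmetric $\mathbf U$, with $\mathbf u=\mathbf u(\mathbf U)$, satisfies

$$\|\mathbf u\|_2^2=\Big\langle\mathbf 0\oplus\sum_ju_j\Gamma_j,\mathbf U\Big\rangle\le\|\mathbf u\|_2\|\mathbf U\|.$$

In (a), the second block of any $\mathbf U\in\mathcal A-\mathcal A$ equals $2^{-n}\sum_ju_j\Gamma_j$. Khintchine's inequality gives

$$\|\mathbf U\|\ge\mathbb E\Big|\sum_ju_j\varepsilon_j\Big|\ge\|\mathbf u\|_2/\sqrt3.$$

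So $g$ is smooth on the required space, with constant at most $3nr/((1-\tau)^2\zeta^2)\le96nr/D=L$.

**The oracle.** Call a mirror call *active* if $\xi<2r$ and $\lambda\omega<2r$. For an inactive call take $\ell=0$. For an active call let

$$b=\min\{8r/\xi,\sqrt n\}\ge4,\qquad\ell=\lceil b\rceil\le1.25\,b.$$

Declare the call fine if it is active and $b=\sqrt n$.

On a good run every answer is valid. This is clear if $J=[n]$. Otherwise, recall that $2rn\beta\le\xi/8$, and consider four cases.

- If $\xi\ge2r$, validity follows from $0\le h_J-h\le2r$.
- If $\lambda\omega\ge2r$, Lemma 3(i) gives $e\le0$.
- If the call is active and not fine, Lemma 3(ii) gives $e\le2r(1/b+1/\sqrt n)\le4r/b=\xi/2$.
- If the call is fine, Lemma 3(ii) gives $e\le-4r/\sqrt n+2r\cdot2/\sqrt n=0$.

**The number of revealed rows.** An active call has $\xi\le\epsilon$ and $\eta>\omega/(2r)\ge D/\epsilon$, so it is counted even in the restricted budget. It also satisfies

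$$\frac bn\le\frac1{400}\min\Big\{\frac{\epsilon^2}{LD\xi},\sqrt{\frac\epsilon{LD}}\Big\}.$$

The values $b$ therefore sum to at most $n/400$, and there are at most $\sqrt n/400$ fine calls. By Lemma 4(ii), the final set $J$ satisfies

$$\mathbb E|J|\le(1.25+4)\,n/400.$$

Markov's inequality gives $\Pr(|J|>n/16)\le0.21$.

Thus, with probability at least $0.75-0.21>1/2$, the run is good and $|J|\le n/16$. By Lemma 4(iii), the error is then at least $r/4\ge c_0\epsilon$, where $c_0=1/(768\cdot400^2)$. ∎

### B.4 PROOFS OF COROLLARIES 3, 4 AND 5

**Corollary 3.** The function $B$ is nondecreasing and right-continuous, vanishes near zero and is unbounded, so $\epsilon^\star$ exists. Apply Theorem 2 at $\epsilon^\star$ and Theorem 3 at every $\epsilon<\epsilon^\star$.

For a constant tolerance, $\epsilon^\star=\max\{LD/T^2,\sqrt{LD\xi/T},\xi\}$, which gives (10).

For (11), all tolerances are at least $LD\,T^{-\nu}$, and at least $T/2$ of them are at most $2^\nu LD\,T^{-\nu}$. Compare with these two constant sequences. ∎

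**Corollary 4.** For the upper bound, apply Theorem 2 with $(\xi,T)=(\epsilon^{3/2},\lceil\epsilon^{-1/2}\rceil)$ or $(\epsilon,\lceil\epsilon^{-1}\rceil)$. In both cases $w_k\ge1$, so $\eta_k\le A_T=O(1/\epsilon)$. This gives the stated cost.

For the lower bound, consider a method with expected error below $c_0\epsilon/2$. By Theorem 3, on some run its calls with $\eta\ge1/\epsilon$ and $\xi\le\epsilon$ have total budget above one. The cost per unit of budget of such a call is at least

$$\min_{0<\xi\le\epsilon}\frac{\epsilon^{-b}\xi^{-a}}{\min\{\epsilon^2/\xi,\sqrt\epsilon\}}=\epsilon^{-b-\min\{(1+3a)/2,\,1+a\}}.$$

Rescale $\epsilon$ by constants in both bounds. ∎

**Corollary 5.** Take the problems of Theorem 3 at accuracy $\epsilon'=2\mu D/c_0\le LD$, and add $\mu V_\psi(\cdot,\mathbf x_0)$ to $h$. A mirror call for the new function is a mirror call for the old one with the same tolerance.

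The added term lies in $[0,\mu D]$ on $\mathcal C$. So error below $\mu D$ for the new problem implies error below $c_0\epsilon'$ for the old one. Theorem 3 then forces

$$T\min\big\{\epsilon'^2/(LD\xi),\sqrt{\epsilon'/(LD)}\big\}>1,$$

which gives the claim. ∎

### B.5 PROOFS OF THEOREM 4 AND COROLLARY 6

**Theorem 4.** Take $n=16T$, $r=LM^2/n\ge\xi$ and $\xi_{\min}=\xi$. Then $\beta=\xi/(16LM^2T)$. Let $\alpha=\beta^{1+4r/\xi}$.

Set $\mathbf x(\mathbf t)=(M\mathbf t,1-M)$, omitting the last coordinate if $M=1$. Let

$$g(\mathbf x)=\frac L2\sum_j\Big(\sum_sx_{js}\Big)^2.$$

This function is globally $L$-smooth in $\ell_1$ and satisfies (8). Condition (9) holds with $\Theta=0$, $\omega=0$ and $\varphi(u)=Mu\log u$, so $P=(4r/\xi)S$. By (7), the divergence is at most

$$M\log(nm)\le M(8r/\xi)\log(1/\beta),$$

which is the stated bound.

At every call take $\ell=1$, and declare no call fine. Then $|J|\le T=n/16$. By Lemma 4, it remains to check that the returned points are valid on a good run.

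For a mirror call with $\lambda P\ge2r$, use Lemma 3(i). For any other mirror call, Lemma 3(ii) gives $e\le\lambda S\le2rS/P=\xi/2$.

A gradient call has objective $R_{[n]}$, where

$$R_J(\mathbf t)=\langle\mathbf c,\mathbf t\rangle+h_J(\mathbf t)+\lambda\|\mathbf t-\mathbf u\|_1^2$$

for some $\lambda>0$ and $\mathbf u\in\Delta$. Let $i$ be the row just revealed. Given $\mathbf t\in\Delta$, form $\mathbf t'$ by moving the mass $(\mathbf t[j]-\mathbf u[j])_+$ from $(j,s_j)$ to $(i,s_i)$ for every $j\notin J$.

This does not increase the $\ell_1$ distance to $\mathbf u$. It does not increase the linear part of $R_{[n]}$ either, because $v_i\ge v_j$. Also $\mathbf t'[j]\le\mathbf u[j]\le\alpha$ for $j\notin J$. Hence

$$R_{[n]}(\mathbf t)\ge R_{[n]}(\mathbf t')\ge R_J(\mathbf t')-2rn\alpha\ge R_J(\bar{\mathbf t})-\xi\ge R_{[n]}(\bar{\mathbf t})-\xi.$$

So the answer is valid. The error is therefore at least $r/4=LM^2/(64T)$ with probability at least $3/4$. ∎

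**Corollary 6.** Theorem 4 gives expected error at least $LM^2/(128T)$. Both choices below satisfy its hypothesis for large $T$.

First take $M=1$ and $\xi=384\,CL\log T/T^2$. For large $T$ the divergence is at most $T/(256C)$. The assumed guarantee then requires $\Lambda_T\xi\ge L/(256T)$, so $\Lambda_T=\Omega(T/\log T)$.

Next take $M^2=256C/T$ and $\xi=2LM^3\log T/T$. For large $T$ the divergence is at most one. The guarantee then requires $\Lambda_T\xi\ge CL/T^2$, so $\Lambda_T=\Omega(\sqrt T/\log T)$. ∎
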